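# On Classifying with Expand-and-Sparsify Representations at Constant Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

An expand-and-sparsify (EaS) code records which $k$ of $m$ random projections of a $d$-dimensional input are largest. For a norm-constrained logistic readout of this code, Asghari, Ram and Sinha bound the excess Bayes risk by a quantity that stays away from zero when a constant fraction $s=k/m$ of the units is active. We ask what the same classifier actually achieves in that regime. For $d\ge3$, Lipschitz log-odds and $n$ samples from any input distribution on the sphere, we prove that (i) it is consistent whenever $s<1/2$ is a reduced fraction with even denominator, such as $10\%$ or $3\%$; (ii) every interval of sparsity levels contains a data-independent choice at which it attains the minimax rate $n^{-1/(d+1)}$; (iii) at almost every fixed $s$ it attains the rate $n^{-1/(d+3-2/d)}\log n$; and (iv) for wide layers this slower exponent is exact in the worst case. In short, a constant fraction of active units is compatible with optimal classification, and the rate depends on the arithmetic of that fraction.

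## 1 Introduction

Many networks lift their input to a wide layer and silence all but its strongest units. The fly's olfactory circuit does this, and so do feedforward blocks with a top-$k$ activation. In both, the active units typically make up a fixed share of the layer, a few percent to a tenth.

The theory of EaS codes needs that share to vanish. Dasgupta and Tosh (2020) approximate Lipschitz functions to within about $(k/m)^{1/(d-1)}$. Sinha (2024) obtains the minimax classification rate with $k/m=n^{-(d-1)/(d+1)}$. Asghari, Ram and Sinha (2026) train the readout with the logistic loss over a ball of radius $R$. Their theorem bounds the excess risk, up to confidence terms, by a multiple of
$$
\Big(\frac{R^2k}{n}\Big)^{1/4}+\Big(\frac{k+d\log m}{m}\Big)^{1/(2d-2)}. \tag{1}
$$
At $k=sm$ the second term is a floor that neither width nor data can lower. They point this out, and observe that a trained readout might do better than the averaging weights in their proof.

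**The question.** We keep their model, estimator and assumption, and ask: *(i) is the floor real, and (ii) if it is not, what is the rate when $k$ is proportional to $m$?*

**Approach.** At $k=sm$, each unit fires on approximately a spherical cap of measure $s$. Averaging weights blur the target over such a cap, whereas signed weights can undo the blur. The cost of undoing it is set by the harmonic coefficients of the cap, which oscillate and can be very small. We control these coefficients and combine them with a localized estimation bound. We then show that the small coefficients really do slow the estimator down.

**Findings.**

- **A trained readout removes the floor.** We sharpen both terms of (1). The new bound tends to zero at all five sparsity levels used by Asghari et al. (Section 3.1).
- **The minimax rate is available at constant sparsity.** It is attained, with no logarithmic factor, at some level in every interval (Section 3.2).
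- **A typical level costs almost two dimensions.** For almost every $s$ the exponent is $1/(d+3-2/d)$, with a matching lower bound on the classification error of the estimator (Section 3.3).

**Scope.** Like (1), our results concern a uniformly random expansion and a binary code. Related work is in Appendix A, and the proofs are in Appendices B to D.

## 2 Problem Setup

**The model.** Let $d\ge3$, and let $\nu$ be the uniform probability measure on $\mathbb S^{d-1}$. The rows $\theta_1,\dots,\theta_m$ of $M$ are drawn independently from $\nu$. The code $z(x)\in\{0,1\}^m$ marks the $k$ largest entries of $Mx$, with ties broken by index. The readout class is
$$
\mathcal F_R=\{x\mapsto w\cdot z(x):\|w\|_2\le R\}.
$$
Independently of $M$, we observe $n$ i.i.d. copies $(x_i,y_i)$ of $(X,Y)\in\mathcal X\times\{\pm1\}$, where $\mathcal X\subseteq\mathbb S^{d-1}$. The estimator $f_n$ is any minimizer of $\sum_i\log(1+e^{-y_if(x_i)})$ over $\mathcal F_R$. We write $L(f)$ for the error probability of $\operatorname{sign}f$, $L^*$ for the Bayes risk, $\mu$ for the law of $X$, and $\eta(x)=\Pr(Y=1\mid X=x)$.

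**Assumption 2.1.** The log-odds $f^*=\log\frac{\eta}{1-\eta}$ is $\lambda$-Lipschitz on $\mathcal X$, and $|f^*|\le\lambda$.

This is the assumption behind (1), since a Lipschitz function on $\mathcal X$ is bounded and $\lambda$ may be enlarged. Nothing is assumed about $\mu$.

**Caps and their coefficients.** Let $\operatorname{Cap}(x,s)$ be the closed cap with center $x$ and measure $s$, and let $r=r(s)$ be its angular radius. Let $\mathcal H_\ell$ be the space of spherical harmonics of degree $\ell$. By the Funk–Hecke formula there are numbers $a_\ell(s)$, with $|a_\ell(s)|\le a_0(s)=s$, such that
$$
\int_{\operatorname{Cap}(x,s)}g\,d\nu=a_\ell(s)\,g(x)\qquad(g\in\mathcal H_\ell). \tag{2}
$$
We call $s$ *regular* if no $a_\ell(s)$ vanishes. The cost of inverting (2) up to degree $N$ is measured by
$$
\Lambda_N(s)=\max_{1\le\ell\le N}\frac1{\ell|a_\ell(s)|},\qquad
\Gamma_N(s)=\Big(\sum_{\ell=1}^N\frac1{\ell^2a_\ell(s)^2}\Big)^{1/2}.
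$$
Note that $\Lambda_N\le\Gamma_N\le\sqrt N\Lambda_N$.

**Constants.** Sparsity levels $s$ lie in a fixed compact interval $J\subset(0,1/2)$ of positive length. Positive constants $c,C$ may change from line to line and depend on $d$, $\lambda$ and $J$. In the corollaries they may also depend on the confidence $\delta$, and in statements about one fixed level, on that level.

## 3 Main Results

### 3.1 A trained readout removes the error floor

**Theorem 3.1.** *Suppose Assumption 2.1 holds. Pick $1\le k\le m$, $R\ge1/\sqrt k$ and $\delta\in(0,1/2)$, and put $u=\log(2/\delta)$. With probability at least $1-2\delta$,*
$$
L(f_n)-L^*\le C\underbrace{\left(\min\left\{\Big(\frac{R^2k}{n}\Big)^{\frac14},\Big(\frac{(R^2m)^{d-1}}{n^d}\Big)^{\frac1{4d-2}}\right\}+\sqrt{\frac un}\right)}_{\text{estimation error}}+\underbrace{C\,\varepsilon}_{\text{approximation error}},
$$
*where $\varepsilon$ may be taken to be either of the following:*

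1. *$\varepsilon=\big((k+\log m+u)/m\big)^{1/(d-1)}$, if $R\ge\lambda\sqrt m/k$;*
2. *$\varepsilon=1/N+\Gamma_N(s)\sqrt{u/m}$, for any $s\in J$ and integer $N\ge1$ such that $|k-sm|\le1$, $m\ge CN^{d-1}u$ and $R\ge4\lambda\Lambda_N(s)/\sqrt m$.*

**Remark 3.2.** The first choice of $\varepsilon$ is, up to constants, the square of the approximation term in (1), and it applies to every $k$. The second has no floor. When $k=sm$, the new entry of the minimum is smaller than the old one by a factor of order $(R^2mn)^{1/(8d-4)}$.

**Corollary 3.3.** *Suppose Assumption 2.1 holds and $s\in(0,1/2)$ is regular. Let $n,m\to\infty$ with $|k-sm|\le1$, $R^2k\to\infty$ and $R^2k=O(n)$. Then $L(f_n)\to L^*$ in probability. Every rational $s\in(0,1/2)$ with even reduced denominator is regular, in every dimension $d\ge3$.*

**Remark 3.4.** This covers $s=0.001,\ 0.01,\ 0.03,\ 0.05$ and $0.1$. Not every rational level is regular: for $d=7$ one has $a_3(17/81)=0$. For $d=2$ no rational level is regular, because $a_\ell(s)=\sin(\pi\ell s)/(\pi\ell)$.

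> **Takeaway.** With a tenth of its units active, a random EaS layer with a logistic readout converges to the Bayes risk.

### 3.2 Every interval of sparsity levels contains a minimax-optimal one

Under Assumption 2.1, no classifier has worst-case excess risk of smaller order than $n^{-1/(d+1)}$. This is the classical lower bound for Lipschitz $\eta$ in $d-1$ dimensions, whose hard instances keep $\eta$ near $1/2$ (Yang, 1999; Audibert and Tsybakov, 2007).

**Corollary 3.5.** *There are levels $s_n\in J$ and numbers $B_n\asymp n^{(d-2)/(2d+2)}$, depending only on $n,d,\lambda,J$, with the following property. Suppose Assumption 2.1 holds, $n$ is large, $m\ge n$, $|k-s_nm|\le1$ and $R=B_n/\sqrt m$. Then, with probability at least $1-2\delta$,*
$$
L(f_n)-L^*\le C\,n^{-1/(d+1)}.
$$
*For odd $d$, one can take $s_n$ to be any fixed level in $J$ with $r(s)=2\pi p/q$ for integers $p,q$ with $q$ odd.*

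> **Takeaway.** The optimal rate can be reached with $k/m$ between $9.9\%$ and $10\%$.

### 3.3 A typical sparsity level costs almost two dimensions

The levels of Corollary 3.5 are special. At a typical level the exponent is
$$
\gamma=\frac1{d+3-2/d}.
$$

**Corollary 3.6.** *The following holds for Lebesgue-almost every $s\in(0,1/2)$. Suppose Assumption 2.1 holds, $n$ is large, $m\ge n$, $|k-sm|\le1$ and $R=Cn^{\gamma d/2}(\log n)^2/\sqrt m$. Then, with probability at least $1-2\delta$,*
$$
L(f_n)-L^*\le C\,n^{-\gamma}\log n.
$$

**Theorem 3.7.** *Fix $\lambda>0$ and $s\in(0,1/2)$ such that $r(s)/\pi$ is irrational. There are infinitely many $n$ with the following property. For all $m\ge n^2$, $|k-sm|\le1$ and $1\le R^2k\le n$, there is a distribution with $\mu=\nu$ that satisfies Assumption 2.1 and under which, with probability at least $1/3$,*
$$
L(f_n)-L^*\ge n^{-\gamma}/\log n.
$$

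**Remark 3.8.** The range of $R$ contains every radius $R\ge1/\sqrt k$ at which (1) is informative. The condition on $s$ excludes only countably many levels. It holds for every rational $s$ whose reduced denominator is not a power of $2$ (Lemma C.1). So at exactly $s=0.1$ the wide estimator is consistent but not minimax, while levels arbitrarily close to $0.1$ are minimax.

> **Takeaway.** For almost every $s$, the worst-case exponent of a wide layer is exactly $1/(d+3-2/d)$.

## 4 Concluding Remarks

We asked whether a constant fraction of active units puts a floor under the risk of a logistic readout. At regular levels it does not. The estimator is minimax at suitably chosen levels and loses $2-2/d$ dimensions at almost all others. The good levels can be computed without looking at the data.

**Limitations.** *Prescribed levels.* At a given level such as $s=0.1$ we prove consistency and a lower bound, but no polynomial upper rate. Our method would need a polynomial lower bound on $|a_\ell(0.1)|$. *Width.* The upper rates use $m\ge n$ and the lower bound uses $m\ge n^2$. We have not optimized either condition. *Lower bound.* It holds along a sequence of sample sizes, for $R$ chosen before seeing the data. *Model.* We do not treat learned expansions or value-passing codes, and we do not track how the constants depend on $d$ and $\lambda$.

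## A Related work

**Expand-and-sparsify representations.** The winner-take-all guarantees of Dasgupta and Tosh (2020), Sinha (2024), Sinha and Tosh (2026) and Asghari et al. (2026) rest on local averaging, so their response regions must shrink. Corollary 3.5 reaches the rate of Sinha (2024) with response regions of constant size.

**Harmonic analysis of random features.** Bach (2017) approximates Lipschitz functions by dividing by the Funk–Hecke coefficients of an activation, and we use the same device. Our coefficients oscillate, and our firing threshold depends on the input and on all the rows. Xie et al. (2023) study how the coding level of a thresholded expansion shapes its kernel spectrum.

**Caps of one radius.** The existence of irregular levels is the "freak theorem" of Ungar (1954) and Schneider (1970). Rubin (2000) treats the associated small denominators. In discrepancy theory, Brandolini et al. (2022) use lower bounds on cap coefficients for almost every radius. Bilyk et al. (2023) and Brandolini et al. (2024) show that the optimal bound $|a_\ell|\ge c\ell^{-d/2}$ holds for large $\ell$ exactly at certain rational angles, and that no such angle exists when $d\equiv2\pmod4$ in our notation. We take the use of rational angles from them, and reach the missing dimensions by shifting the angle by order $1/N$. Valuation arguments like the one in Lemma C.1 are classical. See Render (2013) for related results on rational zeros.

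**Constrained estimators.** The mixture device in Lemma B.1 is standard for likelihood estimators (van de Geer, 2000). Bounding a constrained estimator from below through the noise it can fit is in the spirit of Chatterjee (2014). Classification depends only on signs, so Appendix D also needs a coupling of two opposite problems.

## B Approximation and estimation bounds

We write $P_n$ for the sample average, $P$ for the expectation, and $\|g\|_2$ for the norm of a function in $L^2(\nu)$. Put
$$
B=R\sqrt m\ge1,\qquad \rho=\big(B^{2d-2}/n^d\big)^{1/(4d-2)}.
$$
Almost surely no affine hyperplane contains more than $d$ rows of $M$, and we assume this throughout.

We use three standard facts about spherical harmonics. First, $\dim\mathcal H_\ell\asymp(1+\ell)^{d-2}$. The reproducing kernel of a finite sum $V$ of these spaces equals $\dim V$ on the diagonal, so $\|g\|_\infty\le\sqrt{\dim V}\,\|g\|_2$ on $V$. Second, in terms of Gegenbauer polynomials, for $\ell\ge1$,
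$$
a_\ell(s)=c_d(\sin r)^{d-1}\frac{C^{d/2}_{\ell-1}(\cos r)}{C^{d/2}_{\ell-1}(1)},\qquad
a_\ell'(s)=\frac{C_\ell^{d/2-1}(\cos r)}{C_\ell^{d/2-1}(1)}. \tag{3}
$$
Third, put $\phi_\ell(r)=(\ell+d/2-1)r-d\pi/4$. Darboux's formula (Szegő, 1975, Theorem 8.21.8) gives
$$
\ell^{d/2}a_\ell(s)=\kappa_1(r)\cos\phi_\ell(r)+O(1/\ell),\qquad
\ell^{d/2-1}a_\ell'(s)=-\kappa_2(r)\sin\phi_\ell(r)+O(1/\ell). \tag{4}
$$
Here $\kappa_1,\kappa_2$ are positive and continuous, and the errors are uniform for $s$ in compact subsets of $(0,1)$.

**Proof of Theorem 3.1.** By Lemma B.1 below, it suffices to find, with probability $1-\delta$ over $M$, a function $f^\dagger\in\mathcal F_R$ with $\|f^\dagger-f^*\|_{L^\infty(\mu)}\le C\varepsilon$.

In case 1, let $w_j$ be $1/k$ times the $\mu$-average of $f^*$ on $\{z_j=1\}$, or $0$ if that set is null. Then $\|w\|_2\le\lambda\sqrt m/k\le R$. The required error bound for these weights is Theorem 3 of Dasgupta and Tosh (2020).

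In case 2, extend $f^*$ to the sphere, keeping both bounds of Assumption 2.1. Its harmonic components satisfy $\sum_\ell\ell^2\|f_\ell^*\|_2^2\le\|\nabla f^*\|_2^2\le\lambda^2$. By Newman and Shapiro (1964), convolution with a nonnegative zonal polynomial of degree at most $N$ and integral one yields a polynomial $p$ with $\|p-f^*\|_\infty\le C\lambda/N$. Such a convolution has multipliers in $[-1,1]$, so $\|p_\ell\|_2\le\|f_\ell^*\|_2$.

Put $g_\ell=p_\ell/a_\ell(s)$ and $g=\sum_{\ell\le N}g_\ell$. Since $1/a_0\le1/|a_1|\le\Lambda_N$, orthogonality and Cauchy–Schwarz give
$$
\|g\|_2\le2\lambda\Lambda_N(s),\qquad\sum_\ell\|g_\ell\|_2\le2\lambda\Gamma_N(s).
$$
Lemma B.3 now provides $f^\dagger$. ∎

**Lemma B.1 (Estimation error).** *Fix $M$ and $f^\dagger\in\mathcal F_R$, and let $\varepsilon_0=\|f^\dagger-f^*\|_{L^\infty(\mu)}$. With probability at least $1-\delta$,*
$$
L(f_n)-L^*\le C\big(\min\{(R^2k/n)^{1/4},\rho\}+\sqrt{u/n}+\varepsilon_0\big).
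$$

*Proof.* Let $q_f(x,y)=1/(1+e^{-yf(x)})$, $\eta_f=q_f(\cdot,1)$ and $q^*=q_{f^*}$. Note that $q^*\ge c$. Define
$$
h_f=\log\frac{2q^*}{q_f+q^*}.
$$
Then $|h_f|\le C|\eta_f-\eta|\le C$ and $|h_f-h_{f'}|\le|f-f'|$. Pinsker's inequality gives
$$
Ph_f\ge\tfrac12P(\eta_f-\eta)^2\ge c\,Ph_f^2. \tag{5}
$$
Let $\mathcal R(t)$ be the expected Rademacher complexity of $\{h_f:f\in\mathcal F_R,\ Ph_f^2\le t\}$. For a bounded class satisfying (5), Theorem 3.3 of Bartlett et al. (2005) states the following. Suppose $C\mathcal R(t)$ is bounded by a sub-root function for all $t$ beyond that function's fixed point $t_*$. Then, with probability $1-\delta/2$,
$$
Ph_f\le2P_nh_f+C(t_*+u/n)\quad\text{for all }f\in\mathcal F_R. \tag{6}
$$
Contraction gives $\mathcal R(t)\le R\sqrt{k/n}$, so we may take $t_*=CR\sqrt{k/n}$.

If $\rho\le1$, we may also take $t_*=C\rho^2$. Indeed, by Lemma B.2 the uniform entropy integral of $\{h_f\}$ up to a radius $\epsilon\le C$ is at most
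$$
I(\epsilon)=CB^{1-1/d}\epsilon^{1/d}=C\sqrt n\,\rho^{2-1/d}\epsilon^{1/d}.
$$
For bounded classes, Theorem 2.1 of van der Vaart and Wellner (2011) gives $\mathcal R(\epsilon^2)\le C\big(I(\epsilon)/\sqrt n+I(\epsilon)^2/(\epsilon^2n)\big)$. Hence $\mathcal R(t)\le C\rho^{2-1/d}t^{1/(2d)}$ for $t\ge\rho^2$. This bound is sub-root, with fixed point $C\rho^2$. If $\rho>1$, the claimed inequality with $\rho$ is trivial.

By concavity of the logarithm and optimality of $f_n$,
$$
2P_nh_{f_n}\le P_n\log(q^*/q_{f_n})\le P_n\log(q^*/q_{f^\dagger}).
$$
The last summands are bounded by $\varepsilon_0$. Their mean is at most $\varepsilon_0^2/8$, because the conditional logistic risk is minimized at $f^*$ and has second derivative at most $1/4$. By Hoeffding's inequality, their average is at most $C(\varepsilon_0^2+u/n)$ with probability $1-\delta/2$. Combine this with (5), (6) and $L(f)-L^*\le2P|\eta_f-\eta|$. ∎

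**Lemma B.2 (Entropy).** *For every finitely supported probability measure $Q$ and every $\epsilon>0$, the logarithm of the $\epsilon$-covering number of $\mathcal F_R$ in $L^2(Q)$ is at most $C(B/\epsilon)^{2-2/d}$.*

*Proof.* Fix points $x_1,\dots,x_q$, and let $\tau_i$ be the $k$-th largest entry of $Mx_i$. At most $dq$ rows lie on the hyperplanes $\{\theta:\theta\cdot x_i=\tau_i\}$. These hyperplanes cut $\mathbb S^{d-1}$ into $O(q^{d-1})$ cells. For every other row $\theta_j$, its cell determines $(z_j(x_i))_{i\le q}$. So the sets $\{z_j=1\}$ have shatter function at most $Cq^{d-1}$.

Haussler's packing lemma (Matoušek, 1999, Lemma 5.14) says that such a set system has $L^1(Q)$ packing numbers $O(\epsilon^{-(d-1)})$. Thus $\{0,\pm z_1,\dots,\pm z_m\}$ has $L^2(Q)$ covering numbers $O(\epsilon^{-V})$ with $V=2d-2$. The convex hull of a bounded class with these covering numbers has entropy $O(\epsilon^{-2V/(V+2)})$ (van der Vaart and Wellner, 1996, Theorem 2.6.9). Finally, $\|w\|_1\le B$ on $\mathcal F_R$, and $2V/(V+2)=2-2/d$. ∎

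For the next lemma, let $\nu_m$ be the empirical measure of the rows, and put
$$
\Delta=\sup_{\text{caps }D}|\nu_m(D)-\nu(D)|+\frac{d+1}m.
$$
Caps form a VC class, so $\Delta\le C\sqrt{u/m}$ with probability $1-\delta/3$. Let $\operatorname{Cap}(x,s_x)$ be the smallest cap about $x$ that contains the $k$ winning rows. It contains at most $d$ other rows, all on its boundary. Therefore, if $|k-sm|\le1$,
$$
\sup_x|s_x-s|\le\Delta. \tag{7}
$$

**Lemma B.3 (Approximation error).** *Let $s\in J$, $|k-sm|\le1$ and $m\ge CN^{d-1}u$. Fix $g=\sum_{\ell\le N}g_\ell$ with $g_\ell\in\mathcal H_\ell$, and put $p=\sum_\ell a_\ell(s)g_\ell$. With probability at least $1-\delta$, the weights $w_j=g(\theta_j)/m$ satisfy*
$$
\|w\|_2\le\frac{2\|g\|_2}{\sqrt m},\qquad\sup_x|w\cdot z(x)-p(x)|\le C\sqrt{\frac um}\sum_\ell\|g_\ell\|_2.
$$

*Proof.* We have $\|g\|_\infty^2\le CN^{d-1}\|g\|_2^2$. So Chernoff's bound gives $\nu_m(g^2)\le4\|g\|_2^2$ with probability $1-\delta/3$, which is the first claim.

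For the second claim, write $D_x=\operatorname{Cap}(x,s_x)$ and split the error into three parts. Ties contribute
$$
|w\cdot z(x)-\nu_m(g1_{D_x})|\le d\|g\|_\infty/m\le C\|g\|_2/\sqrt m.
$$
Next, the functions $g1_D$, with $D$ a cap, form a VC-subgraph class with envelope $|g|$. Hence $\mathbb E\sup_D|(\nu_m-\nu)(g1_D)|\le C\|g\|_2/\sqrt m$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). By Talagrand's inequality, with probability $1-\delta/3$,
$$
\sup_D|(\nu_m-\nu)(g1_D)|\le C\big(\|g\|_2\sqrt{u/m}+\|g\|_\infty u/m\big)\le C\|g\|_2\sqrt{u/m}.
$$
Finally, suppose $\Delta\le C\sqrt{u/m}$, so that all $s_x$ lie in a fixed compact subset of $(0,1)$. By (2), (4) and (7),
$$
|\nu(g1_{D_x})-p(x)|\le\sum_\ell|a_\ell(s_x)-a_\ell(s)|\,\|g_\ell\|_\infty
\le C\Delta\sum_\ell(1+\ell)^{1-d/2}(1+\ell)^{d/2-1}\|g_\ell\|_2.
$$
Adding the three parts proves the claim. ∎

## C How small the cap coefficients can be

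**Proof of Corollary 3.3.** Fix $N$ and $\delta$. Since $s$ is regular, $\Lambda_N$ and $\Gamma_N$ are finite, and case 2 of Theorem 3.1 eventually applies. Also $\rho=O(n^{-1/(4d-2)})$. So the bound tends to $C/N$, with $C$ independent of $N$ and $\delta$, both of which are arbitrary. The last assertion is Lemma C.1(a). ∎

**Proof of Corollary 3.5.** Take $N=\lceil n^{1/(d+1)}\rceil$, the level $s_n$ from Lemma C.3, and $B_n=CN^{d/2-1}$. Case 2 of Theorem 3.1 applies for large $n$. We have
$$
\rho^{4d-2}\le CN^{(d-2)(d-1)-d(d+1)}=CN^{-(4d-2)},\qquad\frac{\Gamma_N}{\sqrt m}\le\frac{CN^{(d-1)/2}}{\sqrt n}\le\frac CN.
$$
So the excess risk is at most $C/N$. ∎

**Proof of Corollary 3.6.** Apply Lemma C.2(b) with $A=\log^2N$, and use Borel–Cantelli along $N=2^j$. Since $\Gamma_N$ increases with $N$, almost every $s$ satisfies $\Gamma_N(s)\le CN^{d/2}\log^2N$ for all large $N$. Take $N=\lceil n^\gamma\rceil$. Case 2 of Theorem 3.1 applies, and
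$$
\rho^{4d-2}\le CN^{d(d-1)-(d^2+3d-2)}(\log N)^{4d-4}\le C\Big(\frac{\log N}N\Big)^{4d-2}.
$$
Also $\Gamma_N/\sqrt m\le CN^{1/d-3/2}\log^2N\le C/N$. So the excess risk is at most $C(\log N)/N$. ∎

**Lemma C.1 (Exact zeros).** *Let $s\in(0,1/2)$ and $r=r(s)$.*

*(a) If $s$ is rational with even reduced denominator, then $s$ is regular.*

*(b) If $d$ is odd and $r=2\pi p/q$ with $q$ odd, then $s$ is regular.*

*(c) If $s$ is rational and its reduced denominator is not a power of $2$, then $r/\pi$ is irrational.*

*Proof.* Put $t=\cos r\in(0,1)$ and $b=(1-t)/2$. If $s$ is irregular, then $t$ is a zero of a polynomial $C_{\ell-1}^{d/2}$ by (3). In that case, and also when $r/\pi$ is rational, $t$ is algebraic and all its conjugates lie in $(-1,1)$. We need two claims.

*Claim 1. If $s$ is rational and $t$ is algebraic with all conjugates in $(-1,1)$, then $d$ is odd, $t$ is rational, and $s=H(b)$ for a polynomial $H$ with integer coefficients.*

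We have $s=\int_0^r\sin^{d-2}\big/\int_0^\pi\sin^{d-2}$. Suppose $d$ is even. Then $\pi s=r+\beta$, where $\beta$ is a rational combination of numbers $\sin2jr$ and is therefore algebraic. Since $\sin^{d-2}$ increases strictly on $[0,\pi/2]$, we have $\pi s<r$, so $\beta\ne0$. But $e^{i\beta}=e^{i\pi s}e^{-ir}$ is algebraic, which contradicts Lindemann's theorem.

So $d$ is odd. For $\theta\sim\nu$, the variable $(1-\theta\cdot x)/2$ has the Beta$(\frac{d-1}2,\frac{d-1}2)$ law. Hence
$$
s=H(b)=\sum_{j=(d-1)/2}^{d-2}\binom{d-2}jb^j(1-b)^{d-2-j}.
$$
Every conjugate of $b$ lies in $(0,1)$ and solves $H=s$. Since $H$ is strictly increasing there, $b$ is rational.

*Claim 2. Let $d$ be odd, and let $v$ extend the $2$-adic valuation to the algebraic numbers. If $t$ is algebraic and $v(t)\ne0$, then $s$ is regular.*

Laplace's integral for the Gegenbauer polynomials gives
$$
\frac{C_\ell^{d/2}(t)}{t^\ell\,C_\ell^{d/2}(1)}=\sum_{j=0}^{\lfloor\ell/2\rfloor}\binom\ell{2j}T_j,\qquad T_j=\frac{1\cdot3\cdots(2j-1)}{(d+1)(d+3)\cdots(d+2j-1)}\,(1-t^{-2})^j.
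$$
The factors in the numerator are odd, those in the denominator are even, and $v(1-t^{-2})\le0$. So $v(T_j)$ strictly decreases in $j$. The last binomial coefficient is odd, so the last term alone has least valuation. The sum is therefore nonzero.

For (a), suppose $s$ is irregular. By Claim 1, $d$ is odd and $b$ is rational, and $v(s)<0$ forces $v(b)<0$. If $v(b)=-1$, then $v(1-2b)>0$. Otherwise $v(1-2b)<0$. In both cases $v(t)\ne0$, which contradicts Claim 2.

For (b), the number $\zeta=e^{ir}$ has odd order $q'>1$. The identity $\prod_{j=1}^{q'-1}(1+\zeta^j)=1$ shows that $2t=\zeta^{-1}(1+\zeta^2)$ is a unit. Thus $v(t)=-1$, and Claim 2 applies.

For (c), suppose $r/\pi$ is rational. By Claim 1, the algebraic integer $2t\in(0,2)$ is rational, so $t=1/2$. Then the denominator of $s=H(1/4)$ is a power of $2$. ∎

For the next two lemmas put $\alpha_\ell=\ell^{d/2}a_\ell$, and write $|E|$ for the Lebesgue measure of a set $E$.

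**Lemma C.2 (Typical levels).**

*(a) For every interval $I\subseteq J$, $\ell\ge1$ and $t>0$, we have $|\{s\in I:|\alpha_\ell(s)|\le t\}|\le Ct(|I|+1/\ell)$.*

*(b) For all $N\ge1$ and $A>0$, we have $|\{s\in J:\Gamma_N(s)>AN^{d/2}\}|\le C/A$.*

*Proof.* (a) On $J$ we have $|\alpha_\ell'|\le C\ell$ and $|\alpha_\ell|+|\alpha_\ell'|/\ell\ge c_0$ for some $c_0>0$. For large $\ell$ this follows from (4). For the remaining $\ell$ it holds because the zeros in (3) are simple.

We may assume $t\le c_0/2$. On $\{|\alpha_\ell|\le t\}$ we then have $|\alpha'_\ell|\ge c_0\ell/2$, so each component of this set has length at most $Ct/\ell$. By Rolle's theorem, two consecutive components are separated by a critical point, at which $|\alpha_\ell|\ge c_0$. So they are at least $c/\ell$ apart, and $I$ meets at most $1+C\ell|I|$ components.

(b) Let $X_\ell=1/(\ell|a_\ell|)$. By (a), $|\{X_\ell>x\}|\le C\ell^{d/2-1}/x$ for all $x>0$. Hence $\int_J\min(X_\ell,x)^2\le C\ell^{d/2-1}x$. If $\Gamma_N>x$, then $\sum_{\ell\le N}\min(X_\ell,x)^2\ge x^2$. Markov's inequality bounds the measure of this set by $CN^{d/2}/x$. ∎

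**Lemma C.3 (Good levels).** *For every large $N$ there is $s\in J$ with $\Lambda_N(s)\le CN^{d/2-1}$. For odd $d$, any fixed $s$ with $r(s)=2\pi p/q$ and $q$ odd will do.*

*Proof.* We need $|\alpha_\ell(s)|\ge c(\ell/N)^{d/2-1}$ for $1\le\ell\le N$. Angles $r_0=2\pi p/q$ with $q$ odd are dense, and for any of them
$$
\frac{\phi_\ell(r_0)}\pi-\frac12=\frac{(2\ell+d-2)p}q-\frac{d+2}4.
$$
If $d\not\equiv2\pmod4$, this number is at distance at least $1/(4q)$ from $\mathbb Z$. If $d\equiv2\pmod4$, it is a multiple of $1/q$.

For odd $d$, (4) and Lemma C.1(b) therefore give $|\alpha_\ell|\ge c$ at $r_0$ for all $\ell\ge1$, which suffices.

For even $d$, take $r_0$ in the interior of $r(J)$. Put $\kappa=\pi/(32q)$, and let $I$ be the interval of levels with $r-r_0\in[\kappa/N,2\kappa/N]$. Then $|I|\asymp1/N$. For $s\in I$, $N\ge d$ and $\ell\le N$,
$$
\kappa\ell/N\le\phi_\ell(r)-\phi_\ell(r_0)\le\pi/(8q).
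$$
By (4), the following bounds hold on $I$.

- If $d\equiv0\pmod4$, then $|\alpha_\ell|\ge c$ for $\ell_0<\ell\le N$, where $\ell_0=C$.
- If $d\equiv2\pmod4$, so that $d\ge6$, then $|\alpha_\ell|\ge c\ell/N$ for $\ell_0<\ell\le N$, where $\ell_0=C\sqrt N$.

In both cases the required bound holds for $\ell>\ell_0$, and $(\ell_0/N)^{d/2-1}\le C/N$. By Lemma C.2(a), the set of $s\in I$ such that $|\alpha_\ell(s)|\le c'(\ell/N)^{d/2-1}$ for some $\ell\le\ell_0$ has measure at most
$$
Cc'\sum_{\ell\le\ell_0}\frac{(\ell/N)^{d/2-1}}\ell\le\frac{Cc'}N.
$$
This is less than $|I|$ for a small constant $c'$. ∎

## D The lower bound

We hide the signal in a degree whose cap coefficient is unusually small. Any ball large enough to represent that signal also fits a larger amount of noise. As a result, reversing the signal leaves the predicted label unchanged on a set of constant measure.

**The two distributions.** By Chebyshev's theorem (Khinchin, 1964, Theorem 24), for irrational $\alpha$ and real $\beta$ there are infinitely many $\ell\ge1$ with $\operatorname{dist}(\ell\alpha-\beta,\mathbb Z)<3/\ell$. By (4), infinitely many $\ell$ therefore satisfy
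$$
|a_\ell(s)|\le C\ell^{-d/2-1}. \tag{8}
$$
For each such $\ell$, put $n=\lfloor\ell^{1/\gamma}/\log\ell\rfloor$ and choose any admissible $m,k,R$. Since these choices are arbitrary, it suffices to prove the conclusion for all large $\ell$. All limits, including the stochastic orders $O_P$ and $o_P$, are along this sequence.

Let $Z$ be a centered isotropic Gaussian element of $\mathcal H_\ell$ with variance one at each point. Bernstein's inequality $\|\nabla Z\|_\infty\le\ell\|Z\|_\infty$ bounds $\|Z\|_\infty$ by twice its maximum on a $1/(2\ell)$-net. So $\mathbb E\|Z\|_\infty\le C\sqrt{\log\ell}$. Also $\mathbb E\int|Z|^{-1/2}d\nu\le C$. By Markov's inequality we can fix a realization with
$$
\|Z\|_\infty\le C\sqrt{\log\ell},\qquad\int|Z|^{-1/2}d\nu\le C. \tag{9}
$$
Put $b=\min(\lambda,1)Z/(5\ell\|Z\|_\infty)$. The two distributions have $\mu=\nu$ and $\mathbb E[Y\mid X]=\pm b(X)$. Their log-odds $\pm2\operatorname{artanh}b$ satisfy Assumption 2.1, again by Bernstein's inequality.

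Couple the two samples as follows. They share $M$, the inputs $x_i$, and independent uniform variables $U_i\in[0,1]$, and $y_i^\pm=1$ exactly when $U_i\le(1\pm b(x_i))/2$. Put $\xi_i^\pm=y_i^\pm\mp b(x_i)$. Given the inputs, $\xi_i^\pm$ is centered with variance at most $1$, and $\xi_i^+-\xi_i^-$ has variance at most $4/\ell$.

Since $\log(1+e^{-yt})=\log2+\log\cosh(t/2)-yt/2$, the two estimators $f^\pm$ minimize
$$
\Phi^\pm(f)=\Psi(f)-\tfrac12P_n[y^\pm f],\qquad\Psi(f)=P_n\log\cosh(f/2),
$$
over $\mathcal F_R$. Write $\|\cdot\|_{n,j}$ for the norm of $L^j(P_n)$. Because $\log\cosh(t/2)\asymp\min(t^2,|t|)$, splitting at $|f|=1$ gives, for every $W\in\mathbb R^n$,
$$
P_n|Wf|\le C\big(\|W\|_{n,2}\sqrt{\Psi(f)}+\|W\|_\infty\Psi(f)\big). \tag{10}
$$

**The scales.** Put $K=(B^2n)^{1/(2d-1)}$. Then
$$
\rho^2=K^{d-1}/n,\qquad B=K^{d/2}\rho=\rho^2\sqrt{Kn}. \tag{11}
$$
Since $1\le B^2\le Cn$, we have $K\to\infty$, $K\le Cn^{2/5}$ and $\rho\le Cn^{-1/(4d-2)}$.

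**Proof of Theorem 3.7.** We use Lemmas D.1 and D.2, which are proved below.

*Step 1: both estimators are small.* We have $\Phi^\pm(f^\pm)\le\Phi^\pm(0)=0$. Lemmas D.1 and D.2 and inequality (10) then give
$$
\Psi(f^\pm)\le O_P(\rho)\sqrt{\Psi(f^\pm)}+o_P(1)\Psi(f^\pm)+O_P(\rho^2).
$$
Hence
$$
\Psi(f^\pm)=O_P(\rho^2),\qquad P_n[bf^\pm]=o_P(\rho^2). \tag{12}
$$

*Step 2: fitting noise lowers the loss by order $\rho^2$.* Consecutive phases in (4) differ by $r\in(0,\pi/2)$. So, of any two consecutive degrees $j\in[K,2K]$, at least one has $|a_j(s)|\ge cK^{-d/2}$. Let $V$ be the sum of the spaces $\mathcal H_j$ over these degrees, and let $Q$ be its reproducing kernel. Then $\dim V\asymp K^{d-1}=n\rho^2$.

Put $p=n^{-1}\sum_i\xi_i^+Q(x_i,\cdot)$. Then
$$
P_n[\xi^+p]=\|p\|_2^2=n^{-2}\sum_{i,j}\xi_i^+\xi_j^+Q(x_i,x_j).
$$
The diagonal terms sum to between $\dim V/(4n)$ and $4\dim V/n$, since $1/2\le|\xi_i^+|\le2$. The off-diagonal sum has mean zero and variance at most $2\dim V/n^2$. Thus $\|p\|_2^2\asymp\rho^2$ with probability tending to one. Moreover,
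$$
\mathbb E\,P_np^2\le\dim V/n+(\dim V/n)^2\le C\rho^2.
$$

The function $g=\sum_jp_j/a_j(s)$ is independent of $M$. With probability tending to one, it satisfies $\|g\|_2\le CK^{d/2}\rho=CB$ and $\sum_j\|g_j\|_2\le C\sqrt KB$. Apply Lemma B.3 conditionally on the sample, with $\delta=0.01$. It gives $w$ with $\|w\|_2\le CR$ and
$$
\|w\cdot z-p\|_\infty\le CB\sqrt{K/m}=C\rho^2K\sqrt{n/m}=o(\rho^2).
$$
For a small constant $t>0$, the function $t\,w\cdot z$ lies in $\mathcal F_R$. Use $\log\cosh(x/2)\le x^2/8$, Markov's inequality for $P_np^2$, and Lemma D.2. For small enough $t$ there is then a constant $c_1>0$ such that, with probability at least $0.9$,
$$
\Phi^+(f^+)\le\Phi^+(t\,w\cdot z)\le(Ct^2-ct+o(1))\rho^2\le-c_1\rho^2. \tag{13}
$$

*Step 3: $|f^+|$ is at least of order $\rho$ on a constant fraction of the sample.* On the event (13), equation (12) and $\Psi\ge0$ give $P_n[\xi^+f^+]\ge(2c_1-o_P(1))\rho^2$. Apply Lemma D.1 to $\xi^+$ with a sufficiently large constant $A$. Then $P_n[Wf^+]\ge c_1\rho^2$ with probability at least $0.8$.

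For $\tau>0$, let $\omega$ be the fraction of sample points with $|f^+|\ge\tau\rho$. Split the sample according to whether $|f^+|$ is below $\tau\rho$, between $\tau\rho$ and $1$, or above $1$. Hölder's inequality gives
$$
P_n[Wf^+]\le\tau\rho\|W\|_{n,2}+C\|W\|_{n,4}\,\omega^{1/4}\sqrt{\Psi(f^+)}+C\|W\|_\infty\Psi(f^+).
$$
By (12) and Lemma D.1, the right side is at most $\big(O_P(1)(\tau+\omega^{1/4})+o_P(1)\big)\rho^2$, and the stochastic factors do not depend on $\tau$. So there are constants $\tau,c_2>0$ such that $\omega\ge c_2$ with probability at least $0.7$.

*Step 4: $f^-$ follows $f^+$.* First-order optimality on the convex set $\mathcal F_R$ gives $P_n[(\tanh(f^\pm/2)-y^\pm)(f^\mp-f^\pm)]\ge0$. Adding the two inequalities,
$$
P_n\Big[\Big(\tanh\frac{f^+}2-\tanh\frac{f^-}2\Big)(f^+-f^-)\Big]\le P_n\big[(2b+\xi^+-\xi^-)(f^+-f^-)\big]=o_P(\rho^2).
$$
The last estimate uses (10), (12) and Lemma D.1 with $v=4/\ell$.

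Every summand on the left is nonnegative. It is at least $c\rho^2$ at a point where $f^+\ge\tau\rho$ and $f^-<\tau\rho/2$, and likewise with the signs reversed. So such points form an $o_P(1)$ fraction of the sample. Define
$$
\chi(a,a')=\min\Big\{1,\ \frac2{\tau\rho}\max\{0,\min(a,a'),\min(-a,-a')\}\Big\}.
$$
We have shown that $P_n\chi(f^+,f^-)\ge\omega-o_P(1)$.

*Step 5: from the sample to the risk.* The function $\chi$ takes values in $[0,1]$ and is $C/\rho$-Lipschitz. By Lemma B.2 and (11), the class $\{\chi(f,f'):f,f'\in\mathcal F_R\}$ has entropy at most $CK^{d-1}\epsilon^{-(2-2/d)}$. Dudley's entropy bound, applied conditionally on $M$, gives
$$
\mathbb E\sup_{f,f'}|(P_n-\nu)\chi(f,f')|\le C\sqrt{K^{d-1}/n}=C\rho\to0.
$$
Since $\chi(a,a')=0$ unless $aa'>0$, the set $S=\{f^+f^->0\}$ has $\nu(S)\ge c_2/2$ with probability at least $2/3$.

On $S$ the two classifiers agree, while the two Bayes rules are opposite wherever $b\ne0$. So the two excess risks sum to at least $\int_S|b|\,d\nu$. Hölder's inequality gives $\nu(S)^3\le\int_S|Z|\,d\nu\cdot\big(\int|Z|^{-1/2}d\nu\big)^2$. With (9), this yields
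$$
\int_S|b|\,d\nu\ge\frac c{\ell\sqrt{\log\ell}}\ge c\,n^{-\gamma}(\log n)^{-\gamma-1/2}.
$$
Since $\gamma<1/2$, the right side exceeds $2n^{-\gamma}/\log n$ for large $n$. Hence, for one of the two distributions, the excess risk is at least $n^{-\gamma}/\log n$ with probability at least $1/3$. ∎

**Lemma D.1 (Noise).** *Given $M$ and the inputs, let $\zeta_1,\dots,\zeta_n$ be independent and centered, with $|\zeta_i|\le3$ and variance at most $v$. For each fixed $A\ge1$ there is a random $W\in\mathbb R^n$ such that*
$$
\sup_{f\in\mathcal F_R}|P_n[(\zeta-W)f]|=O_P\big(\rho^2\sqrt{v/A}\big),
$$
*with an asymptotic constant independent of $A$. Moreover, with constants that may depend on $A$,*
$$
\|W\|_{n,2}=O_P(\sqrt v\rho),\qquad\|W\|_{n,4}=O_P(\rho),\qquad\|W\|_\infty=o_P(1).
$$

*Proof.* Put $h=1/(AK)$, and partition the sphere into the Voronoi cells of a maximal $h$-separated set. Each cell has diameter at most $2h$ and measure at least $ch^{d-1}$. The quantity $nh^{d-1}=A^{1-d}\rho^{-2}$ is at least a positive power of $n$. So, with probability tending to one, every cell contains at least $c_A\rho^{-2}$ sample points.

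Let $\Pi$ replace each entry of a vector by its average over the sample points in the same cell, and put $W=\Pi\zeta$. Conditionally on the inputs, $\mathbb EW_i^2\le C_Av\rho^2$ and $\mathbb EW_i^4\le C_A\rho^4$. Hoeffding's inequality and a union bound give $\|W\|_\infty=O_P(\rho\sqrt{\log n})=o_P(1)$.

Since $\Delta=O_P(1/n)$, we have $\Delta\le h$ with probability tending to one. Suppose $x$ and $x'$ share a cell. By (7), every row with $z_j(x)\ne z_j(x')$ is then at an angle between $r-Ch$ and $r+Ch$ from $x$. This annulus contains at most $Cm(h+\Delta)$ rows. Hence $\|z(x_i)-(\Pi z)_i\|_2^2\le Cmh$ for all $i$.

The map $\Pi$ is self-adjoint, so
$$
|P_n[(\zeta-W)f]|=|P_n[\zeta(f-\Pi f)]|\le R\,\big\|P_n[\zeta(z-\Pi z)]\big\|_2.
$$
The right side has conditional second moment at most $CR^2vmh/n$, which equals $Cv\rho^4/A$ by (11). ∎

**Lemma D.2 (Signal).** *Uniformly over $f\in\mathcal F_R$, we have $|P_n[bf]|\le o_P(1)\,(\rho^2+\Psi(f))$.*

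*Proof.* If $\rho\ge(\log\ell)/\ell$, then $\|b\|_\infty\le\rho/\log\ell$, and the claim follows from (10).

Suppose instead that $\rho<(\log\ell)/\ell$. Then $K^{d-1}=n\rho^2\le\ell^{(d+2)(d-1)/d}\log\ell$. Since $d\ge3$,
$$
K\le\ell^{1+2/d}\sqrt{\log\ell}=o(\ell^2),\qquad Kn\le\ell^{d+4}/\sqrt{\log\ell}. \tag{14}
$$
By (7), the set $\{z_j=1\}$ differs from $\operatorname{Cap}(\theta_j,s)$ by a set of measure at most $2\Delta$. So (2) gives $|\nu(bz_j)|\le(|a_\ell(s)|+2\Delta)/\ell$ for every $j$. Also, conditionally on $M$, $\mathbb E\|(P_n-\nu)[bz]\|_2^2\le k/(\ell^2n)$. Use $\|w\|_1\le B$ for the first estimate and $\|w\|_2\le R$ for the second. With (8) and (11), we obtain
$$
\sup_{f\in\mathcal F_R}|P_n[bf]|=O_P\Big(\frac B\ell\big(\ell^{-d/2-1}+n^{-1/2}\big)\Big)=\rho^2\,O_P\Big(\sqrt{\frac{Kn}{\ell^{d+4}}}+\frac{\sqrt K}\ell\Big).
$$
By (14), this is $o_P(\rho^2)$. ∎
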